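# Three-term conjugate gradient directions: a universal algorithmic framework and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The analysis of three-term conjugate gradient methods rests on the sufficient descent property $g_k^\top d_k=-\|g_k\|^2$ and the trust-region property $\|d_k\|\le C\|g_k\|$. We show that for $C>\sqrt2$ these properties allow any first-order method to be reproduced exactly. On a convex function, a method having both properties at every step can visit any $T$ points, revealed one at a time, in $O(T)$ steps plus a single additive logarithm. For $C\ge3$, three steps per point suffice. This gives Nesterov's rate $O(1/K^2)$ with no logarithmic loss. The simulation also works for stochastic gradients and for nonconvex objectives that are Lipschitz perturbations of strongly convex functions. The additive logarithm is necessary, and the threshold is sharp: for $C<\sqrt2$, no deterministic method can reach even one prescribed point in a dimension-free number of steps.

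**Keywords:** three-term conjugate gradient; sufficient descent; angle condition; acceleration; stochastic optimization; oracle complexity

## 1. Introduction

Training a machine learning model leads to the problem

$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_\xi[f(x,\xi)], \tag{1.1}$$

which includes empirical risk minimization. The basic method is stochastic gradient descent [2]. Better complexity bounds come from momentum [3, 4], variance reduction [5], and third-order information extracted from function values and gradients [6]. The steps of these faster methods need not be descent directions for the gradient just observed.

Three-term conjugate gradient (CG) methods [7, 8] use memory while keeping a descent direction. A recent example is the tensor stochastic three-term CG algorithm (TSTCG) of Liu, Yuan and Tang [1], whose direction is

$$d_k=-g_k+\frac{(Y_k^\top g_k)d_{k-1}-(d_{k-1}^\top g_k)Y_k}{\gamma_1\|Y_k\|\|d_{k-1}\|+\gamma_2\|Y_k\|\|g_k\|+\gamma_3\|g_{k-1}\|^2}. \tag{1.2}$$

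Here $g_k$ is the current mini-batch gradient, $Y_k$ is a corrected gradient difference, and $\gamma_i\in(0,1)$. Their analysis uses only two facts about this direction:

$$g_k^\top d_k=-\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|, \tag{1.3}$$

with $C=1+2/\gamma_1>3$. Their aim is to outperform gradient descent while retaining (1.3) and avoiding line searches. It is natural to ask how far any such method can go.

We call a method **$C$-admissible** if $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ and $d_k$ satisfies (1.3). It observes one exact or stochastic gradient $g_k$ at each iterate, possibly with the function value, and evaluates nothing elsewhere. It stops if $g_k=0$. Both $\alpha_k$ and $d_k$ may depend on the history. Equivalently, every step makes an angle of at most

$$\theta=\arccos(1/C)$$

with $-g_k$.

Bounds that hold for every direction in this cone are no better than those for gradient descent; see [9] for the exact worst case under exact line search. Karimi and Vavasis [10] obtain the optimal convex rate $O(K^{-2})$ for a CG method by switching to accelerated steps that are not subject to (1.3).

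To our knowledge, the fastest published admissible methods for smooth convex problems are gradient methods with long steps. The silver schedule gives $O(K^{-1.271\ldots})$ [11], which is optimal among predetermined schedules [12]. Adaptive steps give $O(K^{-1.275})$ [13]. For nonconvex functions with Lipschitz Hessian, adaptive steps give complexity $\tilde O(\epsilon^{-7/4})$ [14].

We treat all such complexity questions at once, by asking whether an admissible method can pass exactly through the query points of another method. Our contributions are as follows.

- **Exact simulation.** For $C>\sqrt2$ and convex $f$, an admissible method visits any $T$ targets in $O(T+\log(M/\|g_0\|))$ steps, where $M$ is a local Lipschitz constant (Theorem 1). The targets may lie uphill. For $C\ge3$, the coefficient of $T$ is $3$.
- **Stochastic and nonconvex problems.** The same algorithm works when (1.3) is imposed on the sampled gradient and $f$ is a Lipschitz perturbation of a strongly convex function (Theorem 2).
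- **Complexity bounds.** Admissible methods attain the optimal orders for smooth convex and stochastic strongly convex problems. On the nonconvex class above, they attain $O(\epsilon^{-3})$ with samples and $\tilde O(\epsilon^{-5/3})$ under third-order smoothness (Corollary 1).
- **Sharpness.** Such a simulation is impossible for deterministic methods when $C<\sqrt2$ (Theorem 3). The additive logarithm is necessary for every $C$ (Theorem 4).

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 gives the worst-case examples, and Section 5 concludes.

## 2. The proposed algorithmic framework

Write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. We repeatedly use the triangle inequality for angles and the following fact, valid for $v\ne0$ and $0\le t<\pi/2$:

$$\|u\|\le\|v\|\sin t\quad\Longrightarrow\quad\angle(v+u,v)\le t. \tag{2.1}$$

In Sections 2 and 3 we assume $C>\sqrt2$, that is, $\theta>\pi/4$. We translate so that $x_0=0$.

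The motivation is geometric. Consider a sphere that is large compared with the region containing the targets. From a point of this sphere where the gradient is nearly radial, every target is one admissible step away. The algorithm stores a vector $p$ and travels to the sphere in a direction close to $p$. If the gradient there is not radial enough, it becomes the new $p$.

Such a failure is useful. The failed point makes an angle of roughly $\theta$ or more with its own gradient. The next landing point makes an angle of roughly $\pi/4$ or less with that same gradient. Since $\theta>\pi/4$, convexity forces the objective gap to grow by a fixed factor. The gap is bounded on the sphere, so failures are rare over the entire run. This mechanism is related to the generalized power method for maximizing a convex function on a sphere [15].

For $g\neq0$ and a nonzero vector $v$ that is not a positive multiple of $g$, define

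$$d(g,v)=-g+\beta v-\eta g,\qquad \beta=\frac{\|g\|^2}{D},\qquad \eta=\frac{v^\top g}{D}, \tag{2.2}$$

where

$$D=\max\Big\{-v^\top g,\ \cot\theta\,\sqrt{\|g\|^2\|v\|^2-(v^\top g)^2}\Big\}>0. \tag{2.3}$$

This is the cancellation used in [7, 8] and in (1.2), with $Y_k$ replaced by $g$ and $d_{k-1}$ replaced by a steering vector $v$.

Given a radius $r>0$, set

$$\omega=\frac{\theta-\pi/4}{5},\qquad \ell=\begin{cases}1,&\theta\ge3\pi/8,\\ \lfloor\omega^{-2}\rfloor,&\theta<3\pi/8,\end{cases} \tag{2.4}$$

$$a=\frac r{\sin\omega},\qquad b=\frac a{\sin\omega},\qquad \rho=\frac{(\ell+1)b}{\sin\omega},\qquad \ell'=\Big\lceil2\log_2\frac\rho a\Big\rceil. \tag{2.5}$$

Note that $\omega<\pi/20<1/6$. The numbers $\ell$, $\ell'$ and $\rho/r$ depend only on $C$, and $\ell=1$ whenever $C\ge3$.

**Algorithm 1** (Three-term steering)

**Input:** $C$, $r$, and targets $w_1,\dots,w_T$. The target $w_{t+1}$ is needed only after $w_t$ has been visited.

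Below, $x$ is the current iterate and $g$ is the gradient observed there. A new $g$ is observed after every move. The algorithm stops if $g=0$ or if an instruction cannot be carried out.

Set $p=g_0$ and $t=1$. While $t\le T$, perform the following round.

1. **Turn.** While $\angle(g,p)<\pi/2-5\omega$, move a distance $b$. The direction is $d(g,-p)$ if $\theta\ge3\pi/8$, and $-g$ otherwise.
2. **Launch.** Move along $d(g,p)$ to the sphere $\|x\|=\rho$.
3. **Hit.** If $\angle(-g,w_t-x)\le\theta$, move along $d(g,w_t-x)$ to $w_t$, increase $t$ by one, and end the round.
4. **Miss.** Otherwise call $x$ a *miss* and set $p=g$. While $\|x\|>a$, move along $d(g,-x)$ to the point of that ray nearest to the origin.

The algorithm uses no function values and no smoothness constant. Each step costs $O(n)$ arithmetic operations.

## 3. Convergence

We use the following assumptions. The last two are needed only for stochastic or nonconvex problems.

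**Assumption 1.** *The function $F:\mathbb R^n\to\mathbb R$ is convex and attains its minimum $F^*$ at a point $\bar x$ with $\|\bar x\|\le r$. All targets satisfy $\|w_t\|\le r$.*

**Assumption 2.** *The function $F$ is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. The objective $f$ is differentiable, and $\|\nabla f(x)-\nabla F(x)\|\le B$ for all $x$.*

**Assumption 3.** *A fresh stochastic gradient $g$ at $x$ satisfies $\mathbb E g=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$. Almost surely, a zero gradient is observed only at stationary points of $f$.*

**Remark 1.** Assumption 2 covers any differentiable Lipschitz loss, convex or not, plus a smooth strongly convex term, which may be badly conditioned. It includes both nonconvex models of [1]. The algorithm has no access to $F$. The last part of Assumption 3 is included because (1.3) forbids any move when $g_k=0$. It holds for exact gradients and for noise without atoms.

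Call an observation $g_k$ **reliable** if $g_k\ne0$ and, in case $\|x_k\|\ge a$, there is a nonzero $q_k\in\partial F(x_k)$ with $\angle(g_k,q_k)\le\omega$. No accuracy is required at points with $\|x_k\|<a$.

**Lemma 1.** *The direction $d=d(g,v)$ satisfies (1.3), and*

$$\angle(d,v)=\max\{0,\ \angle(-g,v)-\theta\}. \tag{3.1}$$

*In particular, Algorithm 1 is $C$-admissible.*

*Proof.* Let $v_\perp$ be the component of $v$ orthogonal to $g$. Then

$$d=-g+\frac{\|g\|^2}{D}v_\perp,\qquad D=\max\{-v^\top g,\ \cot\theta\,\|g\|\|v_\perp\|\}.$$

Thus $d+g$ is orthogonal to $g$ and has norm at most $\|g\|\tan\theta$. This proves (1.3).

If $\angle(-g,v)\le\theta$, then $D=-v^\top g$, and (2.2) gives $d=\beta v$. Otherwise $\|d+g\|=\|g\|\tan\theta$, so the direction of $d$ is obtained by turning $-g$ toward $v$ through the angle $\theta$. This proves (3.1). □

**Lemma 2.** *Suppose Assumption 1 holds. As long as the observations are reliable, every instruction can be carried out, and in each round:*

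*(i) Step 1 makes at most $\ell$ moves.*

*(ii) Step 2 lands at a point $Q$ with $\angle(Q,p)\le\pi/4+\omega$.*

*(iii) Step 4 makes at most $\ell'$ moves.*

*Proof.* Suppose $\|x_k\|\ge a$. Convexity gives $q_k^\top(x_k-\bar x)\ge0$, and (2.1) gives $\angle(x_k-\bar x,x_k)\le\omega$. Hence

$$\angle(g_k,x_k)\le\frac\pi2+2\omega\qquad\text{whenever }\|x_k\|\ge a. \tag{3.2}$$

Every round begins at a point $y_0$ with $\|y_0\|\le a$. Put $\hat p=p/\|p\|$.

(i) First let $\theta\ge3\pi/8$, so that $\pi/2-5\omega\le\theta$. If a move is made, (3.1) shows that it leads to $y_1=y_0-b\hat p$. Then $\|y_1\|\ge b-a\ge a$ and $\angle(y_1,-p)\le\omega$. By (3.2), the new gradient satisfies $\angle(g,p)\ge\pi/2-3\omega$, and the loop ends.

For $\theta<3\pi/8$ we adapt the perceptron argument [16]. Suppose $j$ moves are made, through the points $y_1,\dots,y_j$. Each move decreases $\hat p^\top y_i$ by at least $b\sin5\omega\ge4\omega b$. Therefore

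$$\|y_j\|\ge4\omega bj-b.$$

If $\|y_i\|\ge b/\omega$, then (3.2) gives

$$\|y_{i+1}\|^2\le\|y_i\|^2+2b\|y_i\|\sin2\omega+b^2\le\|y_i\|^2+5\omega b\|y_i\|,$$

so $\|y_{i+1}\|\le\|y_i\|+\frac52\omega b$. If $\|y_i\|<b/\omega$, then $\|y_{i+1}\|\le b/\omega+b$. By induction,

$$\|y_j\|\le\frac b\omega+b+\frac52\omega bj.$$

Comparing the two bounds gives $\frac32\omega j\le\omega^{-1}+2\le\frac32\omega^{-1}$. Thus $j\le\ell$.

(ii) After Step 1 we have $\angle(-g,p)\le\pi/2+5\omega=\theta+\pi/4$. By (3.1), the launch direction is within $\pi/4$ of $p$. The launch starts at a point $x$ with $\|x\|\le a+\ell b\le\rho\sin\omega$. Hence the ray meets the sphere, and (2.1) gives $\angle(Q,Q-x)\le\omega$.

(iii) By (3.1) and (3.2), each direction in Step 4 is within $\pi/4$ of $-x$. Each move therefore divides $\|x\|$ by at least $\sqrt2$. □

The next lemma is the key step. Its bound on the number of misses does not depend on the number of targets. For $H\ge1$, define

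$$K(T,H)=(\ell+2)T+(\ell+1+\ell')\Big\lfloor1+\frac3\omega\ln H\Big\rfloor. \tag{3.3}$$

**Lemma 3.** *Suppose Assumption 1 holds. As long as the observations are reliable, the successive misses $P_1,P_2,\dots$ satisfy*

$$F(P_{i+1})-F^*\ge\Big(1+\frac\omega2\Big)\big(F(P_i)-F^*\big). \tag{3.4}$$

*Let $K=K(T,H)$. Suppose that every observation $g_k$ with $k<K$ is reliable, and that the misses among these iterates satisfy*

$$0<F(P_i)-F^*\le H\big(F(P_1)-F^*\big). \tag{3.5}$$

*Then Algorithm 1 visits all $T$ targets within $K$ steps.*

*Proof.* Write $P=P_i$ and $Q=P_{i+1}$. Let $g$ be the observation at $P$, let $q\in\partial F(P)$ be the associated subgradient, and let $w$ be the target at that time.

Since $P$ is a miss, $\angle(g,P-w)>\theta$. Also $\angle(g,q)\le\omega$ and $\angle(P-w,P)\le\omega$. Hence

$$\angle(q,P)>\frac\pi4+3\omega.$$

The stored vector remains $p=g$ until the next miss, however many targets are visited in between. Lemma 2(ii) therefore gives

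$$\angle(q,Q)\le\frac\pi4+2\omega.$$

Both points have norm $\rho$. By convexity,

$$F(Q)-F(P)\ge q^\top(Q-P)\ge\rho\|q\|\Big[\cos\Big(\frac\pi4+2\omega\Big)-\cos\Big(\frac\pi4+3\omega\Big)\Big]\ge\frac{\omega\rho\|q\|}{\sqrt2}.$$

Convexity also gives

$$F(P)-F^*\le\|q\|(\rho+r)\le\sqrt2\,\rho\|q\|. \tag{3.6}$$

These two inequalities prove (3.4).

If there are $s\ge1$ misses, then (3.4) and (3.5) imply $(1+\omega/2)^{s-1}\le H$. Since $\ln(1+\omega/2)\ge\omega/3$, we obtain $s\le1+3\omega^{-1}\ln H$.

Suppose that $K$ steps have been made without reaching the last target. There are at most $T-1$ rounds with a hit, each with at most $\ell+2$ moves. Each round with a miss has at most $\ell+1+\ell'$ moves. There may be one more round whose test has not yet been made, with at most $\ell+1$ moves. The total is less than $K$, a contradiction. □

**Theorem 1.** *(Exact simulation) Let $C>\sqrt2$. Suppose Assumption 1 holds with $F=f$, and $g_k\in\partial f(x_k)$ with $g_0\ne0$. Let $M$ bound the norms of the subgradients on the ball $\|x\|\le\rho$. Then Algorithm 1 stays in this ball. Within*

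$$K\Big(T,\frac{3M}{\|g_0\|}\Big)=(\ell+2)T+O\Big(\log\frac{3M}{\|g_0\|}\Big) \tag{3.7}$$

*steps, it either visits $w_1,\dots,w_T$ in order or stops at a minimizer of $f$. The implied constant depends only on $C$, and $\ell+2=3$ for $C\ge3$. If $\nabla f$ is $L$-Lipschitz, the last term is $O(\log(2Lr/\|g_0\|))$.*

*Proof.* A zero subgradient certifies a minimizer, and every nonzero subgradient is reliable. The proof of Lemma 2 shows that the iterates stay in the ball.

Until the first miss, $p=g_0$. Lemma 2(ii) and convexity give

$$f(P_1)-f^*\ge f(P_1)-f(0)\ge g_0^\top P_1\ge\rho\|g_0\|\cos\Big(\frac\pi4+\omega\Big)\ge\frac{\rho\|g_0\|}2.$$

By (3.6), every miss has gap at most $\sqrt2\rho M$. Together with (3.4), this gives (3.5) with $H=3M/\|g_0\|$, and Lemma 3 applies. In the smooth case, take $M=2L\rho$ and note that $\|g_0\|\le Lr$. □

**Theorem 2.** *(Stochastic nonconvex simulation) Let $C>\sqrt2$, and suppose Assumptions 1–3 hold. Put*

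$$K=K(T,2\kappa)=(\ell+2)T+O(\log2\kappa).$$

*Let $\delta\in(0,1)$, and choose $r$ large enough that*

$$r\ge\frac2\mu\sqrt{\frac{K(\sigma^2+B^2)}\delta}. \tag{3.8}$$

*Suppose a fresh stochastic gradient is used at every iterate outside the ball $\|x\|\le r$. Then, with probability at least $1-\delta$, within $K$ steps Algorithm 1 either visits $w_1,\dots,w_T$ in order or stops at a stationary point of $f$. If $\sigma=0$, this holds with certainty.*

*Proof.* The number $K$ does not depend on $r$, so (3.8) can be met. On the sphere $\|x\|=\rho$,

$$\frac\mu2(\rho-r)^2\le F(x)-F^*\le\frac{\kappa\mu}2(\rho+r)^2.$$

Since $\rho\ge6r$, condition (3.5) holds with $H=2\kappa$.

If $\|x_k\|\ge a$, then $\|\nabla F(x_k)\|\ge\mu(a-r)\ge\mu a/2$. By (2.1), the observation is reliable whenever $\|g_k-\nabla F(x_k)\|\le\mu r/2$. Conditionally on the past,

$$\mathbb E\|g_k-\nabla F(x_k)\|^2\le\sigma^2+B^2.$$

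By Markov's inequality and (3.8), the error exceeds $\mu r/2$ with probability at most $\delta/K$. If $\sigma=0$, it never does.

A union bound shows that, with probability at least $1-\delta$, every nonzero observation with $k<K$ is reliable. A zero observation occurs only at a stationary point. Lemma 3 completes the proof. □

To simulate another algorithm, take its query points, followed by its output, as the targets. At each target, make the oracle call that it requests. This call may reuse an earlier sample, since no accuracy is required there.

**Corollary 1.** *(Complexity analysis) Fix $C>\sqrt2$, and suppose the problem constants are known, including bounds $R\ge\|x_0-\bar x\|$ and $\Delta\ge f(x_0)-\inf f$. In each case below, a $C$-admissible method reaches the stated accuracy at its last iterate.*

*(i) If $f=F$ is convex with $L$-Lipschitz gradient and gradients are exact, then $f(x_K)-f^*\le\epsilon$ with*

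$$K\le(\ell+2)\sqrt{\frac{2LR^2}\epsilon}+O\Big(\log\Big(2+\frac{LR^2}\epsilon\Big)\Big).$$

*(ii) Under Assumptions 2 and 3 with $f=F$, we have $f(x_K)-f^*\le\epsilon$ with probability at least $0.9$, where*

$$K=O\Big(\sqrt\kappa\log\Big(2+\frac\Delta\epsilon\Big)+\frac{\sigma^2}{\mu\epsilon}\Big).$$

*(iii) Under Assumptions 2 and 3, suppose the sample gradients $\nabla f(\cdot,\xi)$ are uniformly Lipschitz. Then $\|\nabla f(x_K)\|\le\epsilon$ with probability at least $0.9$, where $K=O(\epsilon^{-3}+\log2\kappa)$.*

*(iv) Under Assumption 2, suppose $f$ has Lipschitz first and third derivatives, and values and gradients are exact. Then $\|\nabla f(x_K)\|\le\epsilon$ with $K=O(\epsilon^{-5/3}\log(1/\epsilon)+\log2\kappa)$.*

*In (iii) and (iv), $\epsilon\le1/2$, and the constants depend on $\Delta$, $\sigma$ and the smoothness constants as in [5] and [6].*

*Proof.* (i) If $\|g_0\|\le\epsilon/R$, then $x_0$ is already accurate enough. Otherwise, simulate Nesterov's method [3, 17]. After $T$ gradients its error is at most $2LR^2/(T+1)^2$, and all its points lie within distance $R$ of $\bar x$. Its first query is $x_0$, so there are $T$ targets, counting the output. Apply Theorem 1 with $r=2R$ and $T=\lfloor\sqrt{2LR^2/\epsilon}\rfloor$.

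(ii)–(iv) Simulate, respectively, the multistage accelerated method of [4], SPIDER [5], and the method of [6]. The first has expected objective gap at most $\epsilon$ after the number of calls displayed in (ii). The second has expected gradient norm at most $\epsilon$ after $O(\epsilon^{-3})$ calls. The third finds an $\epsilon$-stationary point after $O(\epsilon^{-5/3}\log(1/\epsilon))$ evaluations.

Run the two stochastic methods with accuracy $\epsilon/20$. By Markov's inequality, each then fails with probability at most $0.05$.

All three methods make a bounded number of updates, each growing at most linearly in the earlier points and gradients. The second moments of their points are therefore bounded in terms of the problem constants and $\epsilon$. Choose $r\ge R$ so that all these points lie in the ball $\|x\|\le r$ with probability at least $0.98$, or with certainty in (iv). Enlarge $r$ to satisfy (3.8) with $\delta=0.02$. This does not affect $K$.

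Regard the run of the simulated method as generated in advance, independently of the samples used between targets. Conditionally on a run that stays in the ball, Theorem 2 applies. The total failure probability is at most $0.09$ in (ii) and (iii), and zero in (iv). □

The orders in (i) and (ii) are optimal among all first-order methods in high dimension [4, 18].

**Remark 2.** The correction in (1.2) is orthogonal to $g_k$, and the matrix $d_{k-1}Y_k^\top-Y_kd_{k-1}^\top$ has norm at most $\|d_{k-1}\|\|Y_k\|$. The constant in [1, Lemma 1] can therefore be improved to $\sqrt{1+\gamma_1^{-2}}$. The range $\gamma_1<1$ prescribed in [1] is exactly the range in which this constant exceeds $\sqrt2$.

**Remark 3.** Algorithm 1 takes long steps, and its objective values are not monotone. Variable step sizes cannot be avoided: in one dimension (1.3) forces $d_k=-g_k$, so a fixed step size gives ordinary gradient descent. Our results describe what (1.3) permits. They do not assert that TSTCG itself is accelerated.

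## 4. Worst-case examples

We now show that neither the condition on $C$ nor the logarithm in Theorem 1 can be removed.

### 4.1. Setting

In both examples, $x_0$ is a unit vector and there is one target, the origin. The origin is a minimizer, and the method is told so. The method is deterministic and receives exact values and gradients.

We use the resisting oracle technique of [18]. The objective is $f(x)=f_0(U^\top x)$, where $U$ has orthonormal columns $u_1,\dots,u_m$. Each new column is chosen orthogonal to the earlier columns and to all iterates produced so far. Dimension $n\ge2K+3$ suffices for $K$ steps. We write $y^k=U^\top x_k$.

### 4.2. Directions below the threshold

**Theorem 3.** *Let $1\le C<\sqrt2$. There is $c>0$, depending only on $C$, with the following property. For every $K$, every $n\ge2K+3$ and every deterministic $C$-admissible method, there is a convex function $f$ on $\mathbb R^n$ with $2$-Lipschitz gradient, minimized at $0$, such that $\|\nabla f(x_0)\|\ge1/4$ and*

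$$\nabla f(x_k)\ne0,\qquad\|x_k\|\ge\tfrac12c^k\qquad(0\le k\le K). \tag{4.1}$$

Here $Lr/\|g_0\|\le8$. For $C>\sqrt2$, Theorem 1 would therefore reach a minimizer in a number of steps depending only on $C$.

*Proof.* We have $\theta<\pi/4$. Choose an integer $J$ such that

$$h:=\frac\pi{2J}\le\frac{\pi/4-\theta}6,$$

and put $c=\sin h$, $\tau=c^2/2$ and $m=K+3$.

*Step 1: a function built from nested cones.* Let $e=e_1\in\mathbb R^m$. For $0\le j\le J$, let $\mathcal K_j$ be the closed circular cone with axis $-e$ and half-angle $jh$. Thus $\mathcal K_0$ is a ray and $\mathcal K_J$ is a half-space. Define

$$\Psi(z)=\frac12\sum_{j=0}^J\tau^{J-j}\operatorname{dist}(z,\mathcal K_j)^2,\qquad\nabla\Psi(z)=\sum_{j=0}^J\tau^{J-j}(z-\Pi_jz),$$

where $\Pi_j$ is the projection onto $\mathcal K_j$. The function $\Psi$ is convex, its gradient is $(1-\tau)^{-1}$-Lipschitz, and $\nabla\Psi(z)\in\operatorname{span}\{e,z\}$.

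For $z\notin\mathbb Re$, let $e'$ be the unit vector along the component of $z$ orthogonal to $e$. Put $\nu(t)=-e\cos t+e'\sin t$, and write $z=\|z\|\nu(\varphi)$ with $0<\varphi<\pi$. Define

$$N(z)=\nu\big(\min\{\varphi,\pi/2\}+\pi/2\big).$$

If $\varphi\ge\pi/2$, then $N(z)=e$. If $\varphi<\pi/2$, then $N(z)^\top z=0$ and $N(z)^\top e\ge0$. We claim that

$$\nabla\Psi(z)\ne0\quad\text{and}\quad\angle(\nabla\Psi(z),N(z))\le3h\qquad\text{for }0<\varphi<3\pi/4. \tag{4.2}$$

Let $j\le J$ be the largest index with $jh<\varphi$. The terms of $\nabla\Psi(z)$ with larger index vanish. For $i\in\{j-1,j\}$ with $i\ge0$, we have $0<\varphi-ih\le\pi/2$, and so

$$z-\Pi_iz=\|z\|\sin(\varphi-ih)\,\nu(ih+\pi/2).$$

These vectors are within angle $2h$ of $N(z)$. Their weighted sum $v$ is therefore nonzero and within angle $2h$ of $N(z)$.

If $j\le1$, there are no other terms. If $j\ge2$, the two terms make an acute angle and $\varphi-(j-1)h>h$, so $\|v\|\ge c\,\tau^{J-j+1}\|z\|$. The remaining terms have total norm at most

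$$2\tau^{J-j+2}\|z\|\le c\|v\|.$$

Now (2.1) proves (4.2).

*Step 2: hiding the axis.* Let $S$ be the shift given by $(Sy)_1=0$ and $(Sy)_i=y_{i-1}$ for $i\ge2$. Put

$$A=I-cS,\qquad f_0(y)=\Psi(Ay).$$

This function is convex and minimized at $0$. Its gradient has Lipschitz constant at most $(1+c)^2/(1-\tau)<2$. If $y$ is supported on the first $i$ coordinates, then $\nabla f_0(y)=A^\top\nabla\Psi(Ay)$ is supported on the first $i+1$.

Choose $u_1,u_2$ so that $x_0=\frac12u_1+\frac{\sqrt3}2u_2$. Once $x_k$ has been produced, choose $u_{k+3}$ as in Section 4.1. Then $y^k$ is supported on the first $k+2$ coordinates. The value and gradient at $x_k$ depend only on $u_1,\dots,u_{k+3}$, so all answers agree with the final function $f$.

Put $z^k=Ay^k$. If $k\le K$ and $y^k\ne0$, let $i\le m-1$ be the index of its last nonzero coordinate. Then $z^k_{i+1}=-cy^k_i\ne0$. Hence

$$z^k\ne0\quad\Longrightarrow\quad z^k\notin\mathbb Re. \tag{4.3}$$

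Every cone $\mathcal K_j$ contains $-e$, so $e^\top(z-\Pi_jz)\ge0$ for all $z$. At $z^0$, the term with $j=J$ equals $e/2$. It follows that $\|\nabla f(x_0)\|\ge(1-c)/2\ge1/4$.

*Step 3: a region that is never entered.* Let $\mathcal C$ be the closed circular cone with axis $e$ and half-angle $\pi/4$. We prove by induction that $z^k\notin\mathcal C$. This holds for $k=0$, since $\angle(z^0,e)\ge\pi/3-h>\pi/4$.

Suppose $z^k\notin\mathcal C$. By (4.3), the estimate (4.2) applies at $z^k$. In particular, $\nabla f(x_k)\ne0$. For $k<K$, write $N=N(z^k)$ and $s=z^k-z^{k+1}$.

The vector $x_k-x_{k+1}$ is within angle $\theta$ of $\nabla f(x_k)=U\nabla f_0(y^k)$. Applying $U^\top$ preserves its inner product with the gradient and does not increase its norm. Thus $y^k-y^{k+1}$ is within angle $\theta$ of $\nabla f_0(y^k)$. By (2.1), each of $A$ and $A^\top$ turns a vector by at most $h$. Together with (4.2), this gives

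$$\angle(s,N)\le\theta+5h\le\frac\pi4-h. \tag{4.4}$$

Assume that $z^{k+1}\in\mathcal C$. There are two cases.

- If $e^\top z^k\ge0$, then $N=e$ and $s\in\mathcal C$. Since $\mathcal C$ is a convex cone, $z^k=z^{k+1}+s\in\mathcal C$, a contradiction.
- If $e^\top z^k<0$, then $e+N$ is within angle $\pi/4$ of both $e$ and $N$. It therefore has nonnegative inner product with $z^{k+1}$ and with $s$, and hence with $z^k$. But $(e+N)^\top z^k=e^\top z^k<0$, again a contradiction.

This completes the induction.

In both cases $\angle(z^k,N)>\pi/4$. By (4.4), $\angle(s,z^k)\ge h$, so $\|z^{k+1}\|\ge c\|z^k\|$. Finally,

$$\|x_k\|\ge\frac{\|z^k\|}{1+c}\ge\frac{1-c}{1+c}\,c^k\ge\frac12c^k.\qquad\square$$

### 4.3. The logarithmic term

**Theorem 4.** *Let $C\ge1$. For every $K$, every $n\ge2K+3$ and every deterministic $C$-admissible method, there is a convex $C^1$ function $f$ on $\mathbb R^n$, minimized at $0$, such that*

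$$\sup_x\|\nabla f(x)\|\le3(5C)^K\|\nabla f(x_0)\|$$

*and none of $x_0,\dots,x_K$ is a minimizer.*

*Proof.* Put $\Lambda=5C$, $m=K+2$ and $u_1=-x_0$. Define

$$f_0(y)=\sum_{j=1}^{K+1}\Lambda^j\,\psi_j\big(y_{j+1}-y_j/\Lambda\big).$$

Each $\psi_j$ will be convex and $C^1$, zero on $(-\infty,0]$, with $0\le\psi_j'\le1$. Thus the origin is a minimizer and $\|\nabla f\|\le3\Lambda^{K+1}$ everywhere.

Choose $u_{k+2}$ once $x_k$ has been produced, so that $y^k$ is supported on the first $k+1$ coordinates. We show by induction that $y^k_{k+1}<0$. This holds for $k=0$.

If it holds at step $k$, the argument of $\psi_{k+1}$ at $y^k$ is positive. Choose $\psi_{k+1}$ to have derivative $1$ there. Earlier answers are unaffected, because this argument was zero at all earlier iterates. The terms with $j>k+1$ contribute nothing at $y^k$. Therefore

$$\big\|\nabla f(x_k)-\Lambda^{k+1}u_{k+2}\big\|\le\Lambda^k+2\sum_{j=1}^k\Lambda^j\le4\Lambda^k.$$

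Since $4/\Lambda<1/C=\sin(\pi/2-\theta)$, the gradient is nonzero and makes an angle smaller than $\pi/2-\theta$ with $u_{k+2}$. Every admissible step thus has a negative component along $u_{k+2}$, which gives $y^{k+1}_{k+2}<0$.

Finally, $\nabla f(x_0)=\Lambda u_2-u_1$ has norm at least $\Lambda$. This gives the stated ratio. □

Visiting $T$ distinct new points takes at least $T$ steps. Together with Theorem 4, this shows that the order of (3.7) is optimal among deterministic methods.

## 5. Conclusions

The sufficient descent and trust-region properties have a sharp threshold at $C=\sqrt2$, that is, at an angle of $45^\circ$. Above it, visiting $T$ prescribed points on a convex function has worst-case cost $\Theta(T+\log(M/\|g_0\|))$. Any first-order method can then be reproduced exactly with three-term directions, which yields the optimal convex rate and the stochastic and nonconvex bounds of Corollary 1. Below the threshold, no deterministic method has a dimension-free bound even for one point.

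Two questions remain open. The first is the boundary case $C=\sqrt2$. The second is whether the exact rate $O(K^{-2})$ is attainable for $C<\sqrt2$ by other means, since Theorem 3 rules out only exact simulation.
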